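\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{Preference-Free Splits in Survival Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy search with the logrank statistic favors cutpoints near the ends of a covariate's range. We ask whether this end-cut preference (ECP) can be removed exactly, so that a split on noise is equally likely to fall at any quantile $c$. We show that exactly one continuous penalty, up to a constant, makes the selected cut asymptotically uniform. It does not depend on the survival or censoring distribution, and near the boundary it equals $2\log(1/c)+\log\log(1/c)+\text{const}+o(1)$. When greedy search locates a fixed signal consistently, the penalty costs only $o_p(1)$ of the logrank statistic. Exactly one variance profile, up to scale, also gives a uniform cut, and it vanishes like $1/\log^2(1/c)$. In contrast, the smooth sigmoid surrogate retains ECP whether its shape parameter is fixed or diverges.
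\end{abstract}

\section{Introduction}

Survival trees partition censored data by a sequence of binary splits. In the goodness-of-split approach \citep{LeBlanc}, each split maximizes the logrank statistic over covariates and cutpoints. The selected cutpoints are often read as clinical thresholds, so it matters whether the search itself favors some of them.

Greedy search (GS) is known to favor extreme cuts \citep[Section~11.8]{Breiman}. This end-cut preference (ECP) can help deep forests \citep{Ishwaran}, but it limits the uniform accuracy of trees \citep{Cattaneo} and persists under weak signals \citep{Xu}. For survival trees, \citet{Su25} attributes ECP to the variance function of the standardized logrank process and proposes the smooth sigmoid surrogate (SSS) as a remedy; see also \citet{Zhou}. That account raises a question. A correction that is too weak leaves a preference for the ends, and one that is too strong creates a preference for the middle. Which variance function, if any, leaves no preference at all? Can a penalty do the same without disturbing a real signal?

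The closest earlier work that we know of concerns change points. \citet{Ferger} shows that, for suitable weights, a weighted change-point estimator converges under the null to the maximizer of a weighted Brownian bridge, whose law is in general unknown. The maximizer of the unweighted \emph{signed} bridge is uniform, but a tree does not know the direction of the effect and needs a two-sided criterion. \citet{Verzelen} use location-dependent penalties to obtain optimal detection and localization rates. We have found no earlier solution of the inverse problem, in which the null law of the cut is prescribed and the correction is unknown.

In this article we solve that problem for penalties and for variance profiles. For each we prove existence, uniqueness, monotonicity, and sharp boundary asymptotics. On a finite set of candidates, existence follows from a known convex duality, used in semi-discrete optimal transport \citep{Aurenhammer} and in discrete choice \citep{Chiong}. The associated transport value is Fernique's functional; see \citet{vanHandel}. The work here lies in passing to a noncompact continuum of candidates and identifying the solution near the ends. The main step is to show that the solution is monotone, by applying two-point rearrangement \citep{Brock} to the time axis of an Ornstein--Uhlenbeck process.

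Section~\ref{sec-GS} constructs the two corrections and determines their form. Section~\ref{sec-SSS} shows that SSS does not remove ECP. Section~\ref{sec-disc} discusses computation and limitations.

\section{Removing End-Cut Preference from Greedy Search}\label{sec-GS}

Let $\{(T_i,\delta_i,Z_i)\}_{i=1}^n$ be independent and identically distributed, where $T_i$ is the observed time, $\delta_i$ is the failure indicator, and $Z_i$ contains $p$ covariates. The number $p\ge1$ is fixed. Unless stated otherwise, we impose the following conditions.

\begin{assumption}[Null setting]\label{a1}
The coordinates of $Z$ are independent $\mathrm{Uniform}(0,1)$ variables, and $Z$ is independent of $(T,\delta)$.
\end{assumption}

\begin{assumption}[Follow-up]\label{a2}
$T$ has a continuous distribution on $(0,\infty)$, and $\Pp(T\le\tau,\delta=1)>0$ for every $\tau>0$.
\end{assumption}

Write $t_1<\dots<t_{D_n}$ for the event times and $Y_k$ for the number at risk at $t_k$. For a covariate $j$ and $c\in[0,1]$, the left node consists of the $\lfloor nc\rfloor$ subjects with the smallest values of that covariate. Let $Y_{kL}(c)$ and $d_{kL}(c)$ count its subjects at risk and failing at $t_k$, and put $b_k(c)=Y_{kL}(c)/Y_k$. Define
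\[
N_j(c)=\sum_k\{d_{kL}(c)-b_k(c)\},\qquad S_j^2(c)=\sum_k b_k(c)\{1-b_k(c)\},\qquad Q(c)=\max_{j\le p}\frac{N_j^2(c)}{S_j^2(c)},
\]
with $0/0=0$. The GS cut $\hat c_{\rm GS}$ maximizes $Q$ over $\mathcal C_n=\{1/n,\dots,(n-1)/n\}$. No minimum node size is imposed, and ties may be broken in any way.

A \emph{penalty} is a continuous function $\varphi:(0,1)\to\R$. A \emph{variance profile} is a continuous function $v:(0,1)\to(0,\infty)$. They select the cuts
\[
\hat c_\varphi=\argmax_{c\in\mathcal C_n}\{Q(c)-\varphi(c)\}\qquad\text{and}\qquad \hat c_v=\argmax_{c\in\mathcal C_n}\,v(c)Q(c).
\]
The second rule rescales $N_j/S_j$ to have limiting variance $v(c)$. We call either correction \emph{fair} if its cut converges in distribution to $\mathrm{Uniform}(0,1)$.

\subsection{The Main Results}

Let $B_1,\dots,B_p$ be independent standard Brownian bridges.

\begin{theorem}\label{thm-pen}
A fair penalty $\varphi_*$ exists. Up to an additive constant, it is unique and depends only on $p$. It is symmetric about $1/2$ and nonincreasing on $(0,1/2]$. As $c\downarrow0$,
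\[
\varphi_*(c)=2\log\frac1c+\log\log\frac1c+\log\frac{p^2\gamma^2}{\pi}+o(1),
\]
where $\gamma=\E e^{-M/2}$ and $M=\sup_{j,c}\big[B_j^2(c)/\{c(1-c)\}-\varphi_*(c)\big]$.
\end{theorem}

\begin{theorem}\label{thm-var}
A fair variance profile $v_*$ exists. Up to a positive factor, it is unique and depends only on $p$. It is symmetric about $1/2$ and nondecreasing on $(0,1/2]$. As $c\downarrow0$,
\[
v_*(c)\,\log^2\frac1c\ \longrightarrow\ \frac{p\pi^2}{4}\int_0^1\frac{v_*(u)}{u(1-u)}\,du\ \in(0,\infty).
\]
\end{theorem}

In particular, no balance weight $\{c(1-c)\}^\alpha$ is fair. Neither is any penalty proportional to $\log\{c(1-c)\}$, nor any penalty of iterated-logarithm order.

We prove the two theorems together on the logit scale $c=\sigma(s)=1/(1+e^{-s})$. The processes $U_j(s)=B_j(c)/\sqrt{c(1-c)}$ are independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-|s-s'|/2}$. They are Markov and reversible. With $U=(U_1,\dots,U_p)$ and $\|\cdot\|$ the maximum norm, put
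\[
X(s)=\|U(s)\|^2,\qquad W_f(s)=g\{X(s)\}-f(s).
\]
For a penalty, take $g(x)=x$ and $f=\varphi\circ\sigma$. For a variance profile, take $g(x)=\log x$ and $f=-\log(v\circ\sigma)$. We call a continuous $f:\R\to\R$ a \emph{solution} if $W_f$ almost surely has a maximizer $\hat s$, and $\Pp(\hat s\le s)=\sigma(s)$ for all $s$. Below, $C$ denotes a positive constant that may change between appearances.

\subsection{Auxiliary Lemmas}

The first two lemmas connect the logrank statistic with $W_f$. The Gaussian limit is standard; compare \citet{Miller}. We also need a bound that holds down to a child of size one.

\begin{lemma}\label{lem-limit}
Let $\theta=\Pp(\delta=1)$ and $\bar c=\min(c,1-c)$.

(a) In the uniform norm on $[0,1]$, $(\theta n)^{-1/2}(N_j)_{j\le p}\Rightarrow(B_j)_{j\le p}$, and $S_j^2(c)/n\to\theta c(1-c)$ in probability.

(b) $\displaystyle\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Pp\{Q(c)>\log(1/\bar c)\text{ for some }c\in\mathcal C_n\text{ with }\bar c\le\varepsilon\}=0$.
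\end{lemma}

\begin{proof}
The numerator $N_j$ is the sum over the left node of the scores $\alpha_i=\delta_i-\sum_{t_k\le T_i}1/Y_k$. The score vector is a sum over $k$ of the indicator vector of the subject failing at $t_k$, minus the uniform probability vector on the risk set. These summands are orthogonal and have coordinate sum zero. Hence
\[
\sum_i\alpha_i=0,\qquad \frac1n\sum_i\alpha_i^2=\frac1n\sum_k\Big(1-\frac1{Y_k}\Big)\to\theta\quad\text{a.s.}
\]
If $T_i$ has rank $l$, then $\sum_{t_k\le T_i}1/Y_k\le\sum_{u\le l}(n-u+1)^{-1}$, which is the mean of the $l$th standard exponential order statistic. Jensen's inequality gives $n^{-1}\sum_i\alpha_i^4\le 1+24$, so $\max_i|\alpha_i|=o(\sqrt n)$.

Given the outcomes, the $p$ covariate orderings are independent uniform permutations. Partial sums of a randomly permuted array with sum zero, sum of squares tending to one, and largest absolute entry tending to zero converge to a Brownian bridge \citep[Theorem~24.1]{Billingsley}. This proves the first claim. The Glivenko--Cantelli theorem gives $\sup_{k,c}|Y_{kL}(c)-cY_k|=o_p(n)$. For every $\eta>0$, at most $\eta n$ event times have $Y_k\le\eta n$. Therefore
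\begin{equation}\label{eq-b}
\frac1n\sum_k\sup_c|b_k(c)-c|\to0\quad\text{in probability},
\end{equation}
which completes (a).

For (b), it suffices to treat one covariate and $c\le\varepsilon$. Given $\eta>0$, choose $\tau>0$ with $\Pp(T<\tau)<\eta$. In covariate order, the fraction of the first $m$ subjects with $T_i<\tau$ is a reverse martingale in $m$. Apply Doob's inequality from both ends. With probability at least $1-4\eta$, at least half of each child is at risk at $\tau$, simultaneously for all cuts. Then $b_k(1-b_k)\ge c(1-c)/4$ whenever $t_k\le\tau$. Thus, with $\kappa=\Pp(T\le\tau,\delta=1)/8$,
\begin{equation}\label{eq-S}
S_j^2(c)\ge\kappa\,nc(1-c)\quad\text{for all }c\in\mathcal C_n
\end{equation}
holds with probability at least $1-4\eta-o(1)$.

Given the outcomes, $N_j(m/n)/(n-m)$ is a martingale in $m$. The fourth moment of a sum sampled without replacement is at most that with replacement \citep[Theorem~4]{Hoeffding}. Doob's inequality therefore gives $\E\max_{l\le m}N_j^4(l/n)\le Cm^2$ for $m\le n/2$. So the probability that \eqref{eq-S} holds and $N_j^2/S_j^2>l\log2$ somewhere in $(2^{-l-1},2^{-l}]$ is at most $C/(\kappa l)^2$. Sum over $l\ge\lfloor\log_2(1/\varepsilon)\rfloor$, let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$.
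\end{proof}

\begin{lemma}\label{lem-argmax}
Let $f$ be continuous.

(a) Almost surely, $W_f$ has at most one maximizer.

(b) Let $\hat s_m$ maximize a process $W^{(m)}$ over a finite set $G_m$, where every real number is a limit of points $s_m\in G_m$. Suppose that $\exp W^{(m)}\Rightarrow\exp W_f$ uniformly on compact sets and that $(\hat s_m)$ is tight. Then $W_f$ almost surely has a maximizer $\hat s$, and $\hat s_m\Rightarrow\hat s$.
\end{lemma}

\begin{proof}
Take compact intervals $I,J$ with $\max I<s_1=\min J$. Fix $j$ and put $\xi=U_j(s_1)$. Condition on the other coordinates, on $U_j$ up to $\max I$, and on $U_j(s)-e^{-(s-s_1)/2}\xi$ for $s\ge s_1$. This fixes $\max_IW_f$, while $\xi$ remains a nondegenerate Gaussian variable. Both $\max_J(U_j^2-f)$ and $\max_J U_j^2e^{-f}$ are strictly convex functions of $\xi$, so they take each value at most twice. Hence $\max_IW_f\ne\max_JW_f$ almost surely. Taking all rational intervals proves (a).

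For (b), every subsequence has a further subsequence along which $(\exp W^{(m)},\hat s_m)$ converges almost surely in a Skorokhod representation. Passing to the limit in $W^{(m)}(\hat s_m)\ge W^{(m)}(s_m)$ shows that the limit of $\hat s_m$ maximizes $W_f$. Part (a) identifies its law.
\end{proof}

The next lemma is the rearrangement inequality. For a barrier $b:\R\to[0,\infty]$ that is finite at only finitely many points, let $F(b)=\Pp\{X(s)\le b(s)\text{ for all }s\}$. Given $s_0$ with $b(s_0)=\infty$, define $b^\sharp(s_0)=\infty$ and
\[
b^\sharp(s_0+d)=b(s_0+d)\vee b(s_0-d),\qquad b^\sharp(s_0-d)=b(s_0+d)\wedge b(s_0-d),\qquad d>0.
\]

\begin{lemma}\label{lem-rearr}
For all such barriers, (a) $F(b\wedge b')\ge F(b)F(b')$, and (b) $F(b^\sharp)\ge F(b)$.
\end{lemma}

\begin{proof}
By independence we may take $p=1$. For $s_1<\dots<s_m$, sum the Gaussian density of $(U(s_i))_i$ over all signs. This shows that the density $\varrho$ of $(|U(s_i)|)_i$ is a product of univariate functions and factors $\cosh(\kappa_ix_ix_{i+1})$ with $\kappa_i>0$. The same holds conditionally on $U(s_0)$ when $s_0<s_1$. Since $\partial_x\partial_y\log\cosh(\kappa xy)\ge0$ for $x,y\ge0$, we have $\varrho(x)\varrho(y)\le\varrho(x\vee y)\varrho(x\wedge y)$.

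The four functions theorem \citep[Theorem~2.1]{Karlin} states that nonnegative functions with $h_1(x)h_2(y)\le h_3(x\vee y)h_4(x\wedge y)$ satisfy $\int h_1\int h_2\le\int h_3\int h_4$. Apply it to $\varrho$ times the indicators of the four boxes determined by $b$, $b'$, $b\vee b'$ and $b\wedge b'$. This gives
\begin{equation}\label{eq-four}
F(b)F(b')\le F(b\vee b')F(b\wedge b'),
\end{equation}
and (a) follows. Given $U(s_0)$, the paths $d\mapsto U(s_0+d)$ and $d\mapsto U(s_0-d)$ are independent and have the same law. Apply the conditional version of \eqref{eq-four} to the barriers $d\mapsto b(s_0\pm d)$, and average over $U(s_0)$. This gives (b).
\end{proof}

We can now construct a solution. The rearrangement inequality makes the discrete approximations monotone, and monotonicity yields compactness.

\begin{lemma}\label{lem-exist}
For either choice of $g$, there is a solution $f$ that is even, is nondecreasing on $[0,\infty)$, and has $f(0)=0$.
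\end{lemma}

\begin{proof}
Let $G_m=\{k/m:|k|\le m^2\}$, and let $\mu_m$ be the probability vector on $G_m$ proportional to $\sigma'(s)$. It is strictly decreasing in $|s|$ and converges weakly to the logistic law. For $f\in\R^{G_m}$, define
\begin{equation}\label{eq-Phi}
\Phi_m(f)=\E\max_{s\in G_m}W_f(s)+\sum_{s\in G_m}\mu_m(s)f(s).
\end{equation}
This function is finite, convex, and unchanged by adding a constant to $f$. If $\min f=0$, then $\Phi_m(f)\ge\E g\{X(0)\}+\sum\mu_mf$, so the minimum is attained. By reversibility and convexity, we can choose an even minimizer $f_m$ with $f_m(0)=0$. Ties in the maximum have probability zero, so $\Phi_m$ is differentiable. If $\hat s_m$ maximizes $W_{f_m}$ over $G_m$, the first-order condition reads
\[
\Pp(\hat s_m=s)=\mu_m(s),\qquad s\in G_m.
\]

\emph{Monotonicity.} Suppose that $f_m(s)>f_m(s+1/m)$ for adjacent grid points with $s\ge0$. Extend $f_m$ by $+\infty$ off $G_m$, and form $f_m^\sharp$ about $s_0=s+1/(2m)$. For $u>s_0$, the mirror point satisfies $|2s_0-u|<u$. Hence $f_m^\sharp$ is finite exactly on $G_m$, and each exchange moves the larger value to the point of smaller weight. At least one exchange occurs, so $\sum\mu_mf_m^\sharp<\sum\mu_mf_m$. For each $y$, apply Lemma~\ref{lem-rearr}(b) to the barrier $g^{-1}(y+f_m)\vee0$. It shows that $\max W_{f_m^\sharp}$ is stochastically no larger than $\max W_{f_m}$. Thus $\Phi_m(f_m^\sharp)<\Phi_m(f_m)$, a contradiction.

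\emph{Local boundedness.} Fix an integer $R\ge1$ and take $m$ large. The event $\hat s_m\in[R,R+1]$ has probability bounded away from zero. On this event,
\[
f_m(R)\le f_m(\hat s_m)\le g\Big(\max_{[R,R+1]}X\Big)-g\{X(0)\}.
\]
The right side is almost surely finite and does not depend on $m$. Hence $f_m(R)$ is bounded in $m$.

\emph{Equicontinuity.} Take grid points $0\le s<s+r\le R$ with $r\le1$, and put $\eta=f_m(s+r)-f_m(s)$. The event $\hat s_m\in[s+r,s+2r]$ has probability at least $r/C$, and on it
\[
\eta\le g\{X(\hat s_m)\}-g\{X(s)\}.
\]
The oscillation $\omega$ of $X$ on $[s,s+2r]$ satisfies $\E\omega^{16}\le Cr^8$, so $\Pp(\omega>r^{3/8})\le Cr^2$. Also $\Pp\{\max_{i=1,\dots,16}X(i)\le r^{1/4}\}\le Cr^2$, since $(U_1(i))_{i\le16}$ has a bounded density. For $r$ below a constant depending only on $R$ and $p$, some outcome therefore lies in the first event and in neither exceptional event.

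If $g(x)=x$, this outcome gives $\eta\le r^{3/8}$. If $g=\log$, optimality gives $X(\hat s_m)\ge e^{-f_m(16)}r^{1/4}$, and so $1-e^{-\eta}\le\omega/X(\hat s_m)\le Cr^{1/8}$. In both cases $\eta\le Cr^{1/8}$ for small $r$.

By the Arzel\`a--Ascoli theorem, the linear interpolants of $f_m$ converge locally uniformly along a subsequence. Lemma~\ref{lem-argmax}(b) shows that the limit is a solution.
\end{proof}

\begin{lemma}\label{lem-unique}
For either choice of $g$, any two solutions differ by a constant.
\end{lemma}

\begin{proof}
Let $f_1,f_2$ be solutions with maximizers $\hat s_1,\hat s_2$, and put $\Delta=f_1-f_2$. Adding the two optimality inequalities gives $\Delta(\hat s_1)<\Delta(\hat s_2)$ whenever $\hat s_1\ne\hat s_2$. Since $\arctan\Delta(\hat s_1)$ and $\arctan\Delta(\hat s_2)$ have equal means, $\hat s_1=\hat s_2$ almost surely.

Suppose that $\Delta(s_1)<\Delta(s_2)$ for some $s_1,s_2\in(-R,R)$, and choose $\lambda$ with
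\[
f_1(s_1)-f_1(s_2)<\lambda<f_2(s_1)-f_2(s_2).
\]
Condition on $U$ outside $(-R,R)$, where both criteria are bounded above. Join the boundary values by a continuous path. Give its first coordinate two disjoint spikes, with tips at $s_1$ and $s_2$, such that $g\{X(s_1)\}-g\{X(s_2)\}=\lambda$. If the spikes are tall and narrow enough, then for $i=1,2$ the value $W_{f_i}(s_i)$ strictly exceeds the supremum of $W_{f_i}$ outside spike $i$. This persists in a uniform neighborhood of the path. Ornstein--Uhlenbeck bridges have full support, so that neighborhood has positive conditional probability. On it $\hat s_1\ne\hat s_2$, a contradiction.
\end{proof}

\subsection{Behavior Near the Boundary}

In this subsection $f$ is the solution from Lemma~\ref{lem-exist}, $t\to\infty$, and $L=4\log t$. We use four classical results.

The Borell--TIS inequality \citep[Theorem~2.1.1]{Adler} states that the supremum of an almost surely bounded centered Gaussian process with variances at most $\varsigma^2$ exceeds its finite mean by $y$ with probability at most $e^{-y^2/(2\varsigma^2)}$. The inequality of \citet{Anderson} implies that adding an independent process to a centered Gaussian process cannot increase the probability of a symmetric convex set.

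Pickands' theorem \citep[Theorem~12.2.9]{Leadbetter} gives, for fixed $h>0$,
\[
\Pp\Big(\max_{[0,h]}U_1>\sqrt x\Big)\sim\frac h2\,\Psi(x),\qquad \Psi(x)=\sqrt{\frac{x}{2\pi}}\,e^{-x/2},\qquad x\to\infty.
\]
The sum of values of two distinct processes among $\pm U_1,\dots,\pm U_p$ has variance at most $2$. By Borell--TIS, exceedances by two of them are negligible, so
\begin{equation}\label{eq-pick}
\Pp\Big(\max_{[0,h]}X>x\Big)\sim p\,h\,\Psi(x).
\end{equation}

Finally, let $\mathcal W$ be a Brownian motion, and let $b$ be positive and continuous on a compact interval $I\subset[0,\infty)$. The small deviation theorem \citep{Mogulskii,Li} gives
\begin{equation}\label{eq-mog}
-\varepsilon^2\log\Pp\big(|\mathcal W|\le\varepsilon b\text{ on }I\big)\to\frac{\pi^2}{8}\int_Ib^{-2},\qquad\varepsilon\downarrow0.
\end{equation}

\begin{lemma}\label{lem-pen}
Let $g(x)=x$, $M=\max W_f$, and $\gamma=\E e^{-M/2}$. Then $f(t)=\ell(t)+o(1)$, where $\ell(t)=2t+\log t+\log(p^2\gamma^2/\pi)$.
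\end{lemma}

\begin{proof}
By \eqref{eq-pick} and the Borel--Cantelli lemma, $\|U(s)\|=O\{(1+|s|)^{1/4}\}$ almost surely. Since $e^{-L/2}=t^{-2}$, the following holds almost surely.
\begin{quote}
(P) Adding to $U(s)$ a vector of norm $O(\sqrt t)\,e^{-|s-t|/2}$ changes $X(s)$ by $o(1)$, uniformly over $|s-t|\ge L$.
\end{quote}

\emph{Step 1: $f(t)\ge\{2-o(1)\}t$.} Consider $t$ with $f(t)\le2t$. Choose $y_0>1$ with $\Pp(M<y_0-1)>1/2$, and put $u=\sqrt{f(t)+y_0}$. Given $U_1(t)=y\in[u,u+1]$, the first coordinate has the law of $U_1(s)+e^{-|s-t|/2}\{y-U_1(t)\}$. By (P), for large $t$ the conditional probability that $\sup_{s\le t-L}W_f(s)<y_0\le W_f(t)$ is at least $1/2$. Therefore
\[
e^{-t+L}\ge\Pp(\hat s>t-L)\ge\tfrac12\Pp\{u\le U_1(t)\le u+1\}\ge C^{-1}e^{-(u+1)^2/2},
\]
which proves the claim.

\emph{Step 2: a distant peak decouples from its competitors.} Fix $h,r>0$. Put $I=[t,t+h]$, $J=(s_-,s_+)=(t-r,t+h+r)$, and
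\[
H=\max_IX,\qquad M'=\sup_{s\notin J}W_f(s).
\]
For large $t$ we have $M'\ge W_f(0)\ge0$. We claim that, for any deterministic $x\sim2t$,
\begin{equation}\label{eq-dec}
\Pp(H-x>M')\sim\Pp(H-x\ge M')\sim p\,h\,\gamma\,\Psi(x).
\end{equation}

Choose $\beta\in(0,1)$ with $(1+\beta)^2>2(1+e^{-r/2})$. If $H>x$ and $\|U(s_+)\|>\beta\sqrt x$, then $|U_j(s)|+|U_i(s_+)|>(1+\beta)\sqrt x$ for some $i,j$ and $s\in I$. The variables $U_j(s)\pm U_i(s_+)$ have variance at most $2(1+e^{-r/2})$. By Borell--TIS, this event has probability $o\{\Psi(x)\}$. The same applies at $s_-$. Given $H>x$, both endpoint values therefore have norm at most $\beta\sqrt x$ with probability tending to one.

Condition on a path on $[s_-,s_+]$ with such endpoint values $y_\pm$. By the Markov property, the two outer pieces can be realized as
\[
U^\circ(s)+e^{-|s-s_\pm|/2}\{y_\pm-U^\circ(s_\pm)\},
\]
where $U^\circ$ is an independent copy of $U$. For $|s-t|\ge L$, property (P) applies. For $|s-t|<L$, the squared norm is at most $\{2\beta^2+o(1)\}t$, so the criterion there tends to $-\infty$ by Step~1. In this realization $M'$ thus converges almost surely to the maximum of the criterion for $U^\circ$, uniformly in the permitted $y_\pm$.

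By \eqref{eq-pick}, the excess $H-x$ given $H>x$ converges in law to an exponential variable $\mathcal E$ with mean $2$. Hence $(H-x,M')$ given $H>x$ converges to an independent pair $(\mathcal E,M)$. Since $M\ge0$, we have $\Pp(\mathcal E>M)=\Pp(\mathcal E\ge M)=\gamma$. This proves \eqref{eq-dec}.

\emph{Step 3: matching the logistic tail.} For fixed $y$, we have $p\gamma\Psi\{\ell(t)+y\}\sim e^{-t-y/2}$. Moreover,
\[
\Pp(\hat s\in I)\sim e^{-t}(1-e^{-h}),\qquad\Pp(\hat s\in J)\sim e^{-t}(e^r-e^{-h-r}).
\]
Let $y>0$. Suppose that $f(t)\ge x:=\ell(t)+y$ along a sequence. By monotonicity, $\hat s\in I$ implies $H-x\ge M'$. Then \eqref{eq-dec} gives $1-e^{-h}\le he^{-y/2}$, which fails for small $h$.

Suppose instead that $f(t+h)\le x:=\ell(t)-y$ along a sequence. Then $H-x>M'$ implies $\hat s\in J$. Thus $he^{y/2}\le e^r-e^{-h-r}$, which fails for small $r$. It follows that $-2h-y-o(1)\le f(t)-\ell(t)\le y$ for large $t$. Let $h,y\downarrow0$.
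\end{proof}

Under a penalty, an end cut wins through a high peak while the rest of the process behaves typically. Under a variance profile, the rest of the process must also be unusually small, which leads to a different rate.

\begin{lemma}\label{lem-var}
Let $g=\log$ and $w=e^{f/2}$. Then $K=(p\pi^2/8)\int_\R w^{-2}$ is finite, and $w(t)\sim t/\sqrt{2K}$.
\end{lemma}

\begin{proof}
Here $w\ge1$, and $\hat s$ maximizes $\|U\|/w$. Put
\[
M_R=\sup_{|s|\le R}\frac{\|U(s)\|}{w(s)},\qquad K_R=\frac{p\pi^2}{8}\int_{-R}^Rw^{-2}.
\]
Each $U_j(s)$ has the law of the process $e^{-s/2}\mathcal W(e^s)$. So \eqref{eq-mog} gives, for $0<R<\infty$,
\begin{equation}\label{eq-sb}
-\varepsilon^2\log\Pp(M_R\le\varepsilon)\to K_R.
\end{equation}
Likewise $\Pp(\max_{[0,1]}\|U\|\le y)\ge e^{-C/y^2}$ for all $y>0$, by \eqref{eq-mog} for small $y$ and Chebyshev's inequality for large $y$. Lemma~\ref{lem-rearr}(a) extends to intervals by path continuity. Applying it to unit intervals gives, for integers $0\le R<R'\le\infty$,
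\begin{equation}\label{eq-block}
-\log\Pp(M_{R'}\le\varepsilon)\le-\log\Pp(M_R\le\varepsilon)+\frac{C}{\varepsilon^2}\sum_{R\le k<R'}w(k)^{-2},
\end{equation}
where the first term on the right is omitted if $R=0$.

\emph{Step 1: upper bound.} Fix $R>0$ and $\beta\in(0,1)$. For $t>R$, the variable
\[
H=\max_{s\in[t,t+1]}\|U(s)-e^{-(s-R)/2}U(R)\|
\]
is independent of $M_R$. By Borell--TIS, $\Pp(H\ge y)\le Ce^{-\beta y^2/2}$ for $y\ge0$, uniformly in $t$. If $\hat s\in[t,t+1]$, then $w(t)M_R\le\|U(\hat s)\|\le H+w(R)M_R$. Put $\lambda=w(t)-w(R)\ge0$. Since $\lambda^2M_R^2/2+K_R/M_R^2\ge\lambda\sqrt{2K_R}$,
\[
C^{-1}e^{-t}\le\Pp(H\ge\lambda M_R)\le C\,\E e^{-\beta\lambda^2M_R^2/2}\le Ce^{-\beta\lambda\sqrt{2K_R}}\;\E e^{\beta K_R/M_R^2}.
\]
The last expectation is finite by \eqref{eq-sb}. Letting $\beta\uparrow1$ gives
\begin{equation}\label{eq-upper}
\limsup_{t\to\infty} w(t)/t\le(2K_R)^{-1/2}.
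\end{equation}

\emph{Step 2: forcing an end cut.} Fix $\eta\in(0,1)$. Let $\varepsilon=\varepsilon_t>0$ satisfy $1/\varepsilon=O(t)$, and put $u=(1+\eta)\varepsilon w(t)$. Let $V$ be $U$ with its first coordinate replaced by $U_1(s)-e^{-|s-t|/2}U_1(t)$. Then $V$ is independent of $U_1(t)$. By Anderson's inequality, the event
\[
\{\|V\|\le\varepsilon w\text{ on }[-t,t]\}\cap\{u<U_1(t)\le u+1\}
\]
has probability at least $C^{-1}e^{-(u+1)^2/2}\,\Pp(M_t\le\varepsilon)$. By \eqref{eq-upper}, $(u+1)/\varepsilon=O(t)$. So on this event, for large $t$ and $|s|\le t-L$,
\[
\frac{\|U(s)\|}{w(s)}\le\varepsilon+\frac{u+1}{t^2}\le(1+\eta)\varepsilon<\frac{\|U(t)\|}{w(t)}.
\]
The event therefore implies $|\hat s|>t-L$, which has probability at most $2e^{-t+L}$. Hence
\begin{equation}\label{eq-lower}
t-O(\log t)\le-\log\Pp(M_t\le\varepsilon)+\tfrac12\{1+(1+\eta)\varepsilon w(t)\}^2.
\end{equation}

\emph{Step 3: lower bound.} For integer $t$, put $\Sigma_t=\sum_{0\le k<t}w(k)^{-2}\ge1$ and take $\varepsilon^2=\sqrt{\Sigma_t}/w(t)$. Then \eqref{eq-lower} and \eqref{eq-block} with $R=0$ give $t\le Cw(t)\sqrt{\Sigma_t}$. Equivalently, $\Sigma_{t+1}\le(1+C/t^2)\Sigma_t$. Thus $\Sigma_t$ is bounded, $K<\infty$, and $w(t)\to\infty$.

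Now use \eqref{eq-sb} and \eqref{eq-block} with $R'=\infty$, and let $R\to\infty$. This gives $-\log\Pp(M_\infty\le\varepsilon)\le\{K+o(1)\}/\varepsilon^2$ as $\varepsilon\downarrow0$. Since $M_t\le M_\infty$, taking $\varepsilon^2=\sqrt{2K}/w(t)$ in \eqref{eq-lower} yields
\[
t\le\{1+o(1)\}\,\frac{1+(1+\eta)^2}{2}\,\sqrt{2K}\,w(t).
\]
Let $\eta\downarrow0$ here, and let $R\to\infty$ in \eqref{eq-upper}.
\end{proof}

\subsection{Proof of Theorems \ref{thm-pen} and \ref{thm-var}}

\begin{proof}
Using the two solutions from Lemma~\ref{lem-exist}, define $\varphi_*=f\circ\logit$ and $v_*=\exp(-f\circ\logit)$, respectively. They depend only on $p$ and have the stated symmetry and monotonicity. Lemmas~\ref{lem-pen} and~\ref{lem-var} give the boundary formulas, since $|\logit c|=\log(1/c)+o(1)$ and $ds=dc/\{c(1-c)\}$.

By Lemma~\ref{lem-limit}(a), $Q\circ\sigma\Rightarrow X$ uniformly on compact sets. Let $\varepsilon$ be small. Outside the event in Lemma~\ref{lem-limit}(b), every candidate with $\bar c\le\varepsilon$ satisfies
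\[
Q(c)-\varphi_*(c)<0\qquad\text{and}\qquad v_*(c)Q(c)\le C/\log(1/\varepsilon).
\]
At a candidate nearest to $1/2$, both criteria converge in law to $X(0)$, which is almost surely positive. Hence the logits of both selected cuts are tight. Lemma~\ref{lem-argmax}(b) shows that both corrections are fair.

Conversely, the logit of the cut selected by any fair correction is tight. By Lemma~\ref{lem-argmax}(b), the corresponding $f$ is a solution. Lemma~\ref{lem-unique} gives uniqueness.
\end{proof}

The penalty has two further properties. In the limiting null model, it retains more of the logrank statistic than any other rule with a uniform cut. Under a signal, it gives up a vanishing amount of a statistic of order $n$.

\begin{corollary}\label{cor}
(a) Let $\hat s$ maximize $X-\varphi_*\circ\sigma$. Every logistic random variable $S$, however it depends on $U$, satisfies $\E X(S)\le\E X(\hat s)<\infty$. Equality holds only if $S=\hat s$ almost surely.

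(b) Drop Assumption~\ref{a1}. Suppose that $Q/n\to\Gamma$ in probability, uniformly on compact subsets of $(0,1)$, where $\Gamma$ is continuous with a unique maximizer $c_0\in(0,1)$. If $\hat c_{\rm GS}\to c_0$ in probability, then $\hat c_{\varphi_*}\to c_0$ and $Q(\hat c_{\rm GS})-Q(\hat c_{\varphi_*})\to0$ in probability.
\end{corollary}

\begin{proof}
Let $f=\varphi_*\circ\sigma$. By Lemma~\ref{lem-pen}, $f(S)$ and $f(\hat s)$ have the same finite mean. Summing \eqref{eq-pick} over unit intervals shows that $M$ is integrable. Now take expectations in $X(S)-f(S)\le X(\hat s)-f(\hat s)$, which is strict unless $S=\hat s$. This proves (a).

For (b), optimality of the two cuts gives
\[
0\le Q(\hat c_{\rm GS})-Q(\hat c_{\varphi_*})\le\varphi_*(\hat c_{\rm GS})-\varphi_*(\hat c_{\varphi_*}).
\]
The right side is $O_p(1)$. It is also nonnegative, and $\varphi_*$ diverges at both ends, so $\hat c_{\varphi_*}$ lies in a fixed compact set with probability tending to one. Dividing by $n$ gives $\Gamma(\hat c_{\varphi_*})\to\Gamma(c_0)$, and hence $\hat c_{\varphi_*}\to c_0$. By continuity of $\varphi_*$, the right side then tends to zero.
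\end{proof}

\section{End-Cut Preference Persists under the Sigmoid Surrogate}\label{sec-SSS}

We next ask whether smoothing can reach the same goal. Take $p=1$, as in \citet{Su25}. SSS replaces the indicator of $\{Z_i\le c\}$ by $\sigma\{a(c-Z_i)\}$ in $d_{kL}$ and $Y_{kL}$. Write $b_k^{(a)}$, $N_a$ and $S_a^2=\sum_kb_k^{(a)}(1-b_k^{(a)})$ for the resulting quantities. Let $q_a=N_a/S_a$, and let $\hat c_{\rm SSS}$ maximize $q_{a_n}^2$ over $[0,1]$.

\begin{theorem}\label{thm-SSS}
Under Assumptions~\ref{a1} and~\ref{a2}, the following hold.

(a) If $a_n\to a\in(0,\infty)$, then $\liminf_n\Pp(\hat c_{\rm SSS}=0)>0$ and $\liminf_n\Pp(\hat c_{\rm SSS}=1)>0$.

(b) If $a_n\to\infty$, then $\min(\hat c_{\rm SSS},1-\hat c_{\rm SSS})\to0$ in probability.

\noindent Consequently, no sequence with $\inf_na_n>0$ gives an asymptotically uniform cut.
\end{theorem}

\begin{proof}
In this proof, $N(u)$ and $b_k(u)$ refer to the hard split $\{Z\le u\}$, $u\in\R$. Lemma~\ref{lem-limit}(a) and \eqref{eq-b} remain valid on $[0,1]$, because the empirical distribution function of $Z$ converges uniformly to the identity. Both $N$ and the bridge $B=B_1$ are taken to be zero outside $[0,1]$.

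With $\kappa_a(x)=a\sigma'(ax)$, we have $N_a=\kappa_a*N$ and $b_k^{(a)}=\kappa_a*b_k$. Put $\bar b_a(c)=\E\sigma\{a(c-Z)\}$. By \eqref{eq-b}, $S_a^2/n-\theta\bar b_a(1-\bar b_a)\to0$ in probability, uniformly in $c$ and $a$. For bounded $a$, the same holds for its derivative in $c$.

For (a), it follows that
\[
q_{a_n}\Rightarrow\frac{\kappa_a*B}{\{\bar b_a(1-\bar b_a)\}^{1/2}}\qquad\text{in }C^1[0,1].
\]
We claim that the limit has full support. The support of a centered Gaussian measure is a closed subspace. If the claim failed, a nonzero continuous functional $\nu$ on $C^1[0,1]$ would annihilate $\kappa_a*B$ almost surely. Viewing $\nu$ as a compactly supported distribution, we would have $\int_0^1B(u)\,(\nu*\kappa_a)(u)\,du=0$ almost surely. Then $\nu*\kappa_a$ vanishes on $[0,1]$, and by analyticity on all of $\R$. The Fourier transform of the logistic density $\kappa_a$ has no zeros, so $\nu=0$, a contradiction.

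The open set $\{q:q>0,\ q'<0\text{ on }[0,1]\}$ therefore has positive limiting probability. On this set, $q^2$ is maximized only at $0$. The portmanteau theorem gives the first claim, and the set with $q'>0$ gives the second.

For (b), convolution with $\kappa_{a_n}$ is a contraction in the uniform norm and an approximate identity, and $\bar b_{a_n}(c)\to c$ uniformly. Hence $q_{a_n}^2\circ\sigma\Rightarrow X$ uniformly on compact sets. For $R<R'$,
\[
\limsup_n\Pp(|\logit\hat c_{\rm SSS}|\le R)\le\Pp\Big(\max_{|s|\le R}X\ge\max_{|s|\le R'}X\Big).
\]
The right side tends to zero as $R'\to\infty$, since $X$ is almost surely unbounded. The final assertion follows by passing to subsequences.
\end{proof}

Part (a) contradicts the conclusion in Corollary~1 of \citet{Su25} that, for bounded $a$, the maximizer is interior with probability tending to one. The step at issue infers the location of a maximizer from a gap in variance. Such a gap governs rare high exceedances, but it does not confine the maximizer of a typical path. Part (b) covers the proposed choice $a=\sqrt n$, and its proof applies equally to GS. A constant limiting variance is thus already enough to drive the cut to the ends. These are asymptotic statements about global maximizers, and they leave room for SSS to help at moderate sample sizes.

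\section{Discussion}\label{sec-disc}

ECP in a logrank split can be removed exactly in the limit, and the requirement of a uniform cut determines the correction. Capping the variance near the boundary is not enough: it must decay like $1/\log^2(1/c)$. Of the two corrections, the penalty is the more natural one to use. A variance profile replaces the population criterion $\Gamma$ by $v_*\Gamma$ and may move its maximizer, whereas Corollary~\ref{cor} shows that the penalty preserves it.

We have no closed form for either correction, but each can be tabulated once for a given $p$. The function \eqref{eq-Phi} is convex, and its gradient is the target probability minus the selection probability, which can be estimated by simulating a Gaussian autoregression. By Lemmas~\ref{lem-exist} and~\ref{lem-unique}, the whole sequence $f_m$ converges locally uniformly to the solution. We have not carried out a numerical study or established a rate of convergence in $n$.

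The survival setting enters Theorems~\ref{thm-pen} and~\ref{thm-var} only through Lemma~\ref{lem-limit}. The same $\varphi_*$ and $v_*$ are therefore the unique fair corrections for any splitting or change-point statistic with the same Gaussian limit and the same boundary bound. Our results concern one split with a fixed number of independent continuous covariates. Dependent covariates, and deeper nodes whose data are conditioned on earlier splits, remain open.

\end{document}
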